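\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{Forward and Inverse Bounds on the Arithmetic Cost of Generation from Long Convolutional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Arithmetic Cost of Generation from Long Convolutional Models}
\institute{}
\maketitle
\renewcommand*{\proofname}{Sketch of proof}

\begin{abstract}
We study the number of real arithmetic operations needed to run a convolutional sequence model autoregressively, so that each output is produced before the next input is known. For $n$ tokens, the algorithms in use take $O(n\log^2 n)$ operations, and the best known bound is $n\log n\cdot\exp(O(\sqrt{\log\log n}))$. We prove that $O(n\log n)$ operations suffice for any prescribed accuracy, with a constant independent of the accuracy (Jackson-type result). This is optimal for almost every filter, even if arbitrary continuous operations are allowed (Bernstein-type result). For zero error we obtain $O(n\log n\,(\log\log\log n)^3)$. Both algorithms reshape sequences into tensors along the digits of the time index, and then deform the rule by which one digit carries into the next.
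\keywords{Long convolutions \and Autoregressive generation \and Tensorization \and Arithmetic complexity.}
\end{abstract}

\section{Introduction}
Sequence models such as Hyena \cite{hyena} and spectral state space models \cite{stu} use convolutional filters as long as the context. During training the whole input is known, and the fast Fourier transform (FFT) applies a filter of length $n$ with $O(n\log n)$ operations. During generation each input depends on the previous output, so this method is unavailable. FutureFill \cite{futurefill} and Flash Inference \cite{flash} generate with $O(n\log^2n)$ arithmetic operations, and \cite{futurefill} leaves further improvement open. In computer algebra the task is called relaxed multiplication. The best bound we know of is van der Hoeven's $n\log n\cdot\exp(O(\sqrt{\log\log n}))$ \cite{vdh07,vdh14}. The question is whether $O(n\log n)$ operations suffice.

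We start from the tensorization used by Jiang and Li \cite{jiangli} in the approximation theory of temporal convolutional networks. They index a filter by the digits of time, so that each digit corresponds to one dilated layer. We index the input in the same way. The only obstacle to treating the digits separately is then the carry, and we show how to remove it at almost no cost. There are three results.
\textbf{1.} Every filter can be run online to any accuracy with $O(n\log n)$ operations. The count does not depend on the accuracy.
\textbf{2.} Exact outputs can be produced with $O(n\log n\,(\log\log\log n)^3)$ operations.
\textbf{3.} A filter can be run cheaply only if its Hankel matrices have few large singular values. This gives an $\Omega(n\log n)$ lower bound that matches the first result.

The question is thus settled for generation to arbitrary accuracy. For zero error, a triple-logarithmic gap remains.

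\section{Mathematical formulation of the generation problem}
This section defines the task and its cost. Throughout, $n=2^L\ge2$, logarithms are in base two, and $\norm{\cdot}$ is the Euclidean norm. We identify a sequence $x$ with the polynomial $\sum_t x(t)z^t$.

\subsubsection{Sequence generation}
A filter $\rho\in\R^n$ maps an input $x\in\R^n$ to
\begin{equation}\label{eq:target}
 y(t)=\sum_{s=0}^{t}\rho(s)x(t-s),\qquad 0\le t<n.
\end{equation}
That is, $y=\rho x\bmod z^n$. A long convolutional model contains one such map for each layer and channel, and its other parts act on one position at a time. The input $x(t+1)$ is revealed only after the output at time $t$ has been produced.

\subsubsection{Online programs}
As in \cite{flash,vdh07}, we count operations on scalars.

\begin{definition}
An online program is a fixed sequence of operations on real numbers, divided into steps $t=0,\dots,n-1$.
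\begin{enumerate}
\item An operation in step $t$ has at most two operands. Each is a constant, an entry of $\rho$, one of $x(0),\dots,x(t)$, or an earlier result.
\item The output $\hat y(t)$ is the result of an operation in step $t$.
\item The size of the program is its total number of operations. The program is arithmetic if it uses only $+,-,\times$.
\end{enumerate}
\end{definition}

In the upper bounds, the constants depend only on $n$ and the accuracy, and all work on $\rho$ is counted. As usual in algebraic complexity \cite{bcs}, operations are exact, constants are unrestricted, and the construction of the program is not charged. An arithmetic program cannot round, look up tables, or inspect the bits of a number.

\section{Complexity results}
We describe algorithms over $\C$. Simulating them over $\R$ changes the size by a constant factor, and taking real parts of the outputs does not increase the error. We use the following recent improvement of the FFT, due to OpenAI \cite{openai}.

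\begin{lemma}\label{lem:dft}
There is a constant $0<\beta<1$ such that the discrete Fourier transform (DFT) of length $2^s$ can be computed with $O(2^ss^\beta)$ additions and multiplications by complex constants.
\end{lemma}

Appendix~\ref{app:dft} contains a proof, so that our results do not depend on that preprint. The ordinary FFT corresponds to $\beta=1$.

\subsubsection{Tensor structure of convolution}
Fix radices $B_1,\dots,B_r$ and write $t=t_1+B_1t_2+B_1B_2t_3+\cdots$ with $0\le t_i<B_i$. The tensorization of a sequence $f$ of length $B_1\cdots B_r$ is
\begin{equation}\label{eq:tensor}
 T(f)=\sum_t f(t)\,b_1^{t_1}\cdots b_r^{t_r}.
\end{equation}
The variable $b_i$ stands for a delay by $B_1\cdots B_{i-1}$, so a polynomial in $b_i$ alone is a dilated filter. A stack of such filters, one for each digit, is an outer product. This is the structure identified in \cite{jll,jiangli}.

When two general tensors are multiplied, digits overflow and are reduced by the \emph{carry rule} $b_i^{B_i}=b_{i+1}$. Consider one digit, with rule $b^B=w$. If the right side were $\lambda^B$ for an invertible causal filter $\lambda$, then evaluating $b$ at $\lambda$ times the $B$-th roots of unity would split the convolution into $B$ channels, each running $B$ times more slowly. The delay $w$ has no such root. The usual remedy is to pad the digit with zeros, which doubles the amount of data for every digit treated.

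We instead perturb the rule to $b^B=E+w$. It then has the causal root
\[
 \lambda=E^{1/B}(1+w/E)^{1/B}.
\]
We arrange that only a few terms of this series matter, and that the perturbation can be undone.

\subsection{Jackson-type and Bernstein-type results}
We use these names as in \cite{jiangli}, with the number of operations as the budget. A forward result gives a sufficient budget. An inverse result deduces structure of the filter from a small budget.

\subsubsection{Complexity measure}
For $0\le j<L$, define the Hankel matrix
\[
 H_j=\big(\rho(1+a+a')\big)_{0\le a,a'<2^j}.
\]
It maps $2^j$ consecutive inputs, listed in reverse order, to their contribution to the next $2^j$ outputs. Let $r_j(\rho,\eps)$ be the number of singular values of $H_j$ that exceed $\eps$, and set
\[
 C(\rho,\eps)=\sum_{j=0}^{L-1}2^{-j}r_j(\rho,\eps)\in[0,\log n].
\]
This is a weighted count of the time scales at which the filter has high rank. We now state the results. Complete proofs are in the appendix.

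\begin{theorem}[Jackson-type]\label{thm:forward}
There is an absolute constant $c$ with the following property. For every $n$ and every $\eps>0$, there is an arithmetic online program of size at most $c\,n\log n$ such that
\[
 \norm{\hat y-y}\le\eps\norm{\rho}\norm{x}\qquad\text{for all }\rho,x\in\R^n.
\]
\end{theorem}
\begin{proof}
We store the lowest digit as a polynomial in a variable $\gamma$, so that the sequences take values in $\C[\gamma]/(\gamma^Q)$. To split off another digit, we use the perturbed rule with $E$ a small multiple of $1/\gamma$. This requires $Q+1$ coefficients in place of $Q$, so the data grow by a factor $1+1/Q$ rather than $2$. The enlarged ring is a limit of products of two rings of the same kind and half the dimension, which allows a recursion. The growth factors have a bounded product, and Lemma~\ref{lem:dft} makes the costs of the transforms summable.
\end{proof}

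Since $\eps$ affects only the constants in the program, it can be chosen small enough to absorb any fixed amplification of errors by later layers. The next result removes the error entirely.

\begin{theorem}[Exact generation]\label{thm:exact}
For all large $n$, there is an arithmetic online program of size $O(n\log n\,(\log\log\log n)^3)$ with $\hat y=y$ for all $\rho,x\in\R^n$.
\end{theorem}
\begin{proof}
We use the rules $b_i^{B_i}=1+\delta(b_{i+1}-1)$, which are the true rules at $\delta=1$. Each digit carries at most once. With $K$ digits, a product is therefore a polynomial of degree at most $K$ in $\delta$, and it can be computed modulo $\delta^{K+1}$, where the roots exist. The transform of a long block is assembled from those of its sub-blocks. The overhead is $O(K^3)$ rather than $2^K$, and $K=O(\log\log\log n)$ digits suffice.
\end{proof}

With the ordinary FFT in place of Lemma~\ref{lem:dft}, the same proofs give $O(n\log n\log\log n)$ in Theorem~\ref{thm:forward} and $O(n\log n\,(\log\log n)^3)$ in Theorem~\ref{thm:exact}. Both already improve on \cite{vdh07,vdh14}. The theorems also cover filters that depend on the data.

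\begin{corollary}\label{cor:data}
Theorems~\ref{thm:forward} and~\ref{thm:exact} remain true if $\rho(t)$ is revealed only at step $t$.
\end{corollary}

\begin{theorem}[Bernstein-type]\label{thm:inverse}
Fix $\rho$ and $\eps\ge0$. Consider an online program of size $S$ whose operations are arbitrary continuous functions of their operands. If $\norm{\hat y-y}\le\eps$ whenever $\norm{x}\le1$, then
\[
 C(\rho,\eps)\le 4S/n.
\]
In particular, $S\ge\frac14n\log n$ for almost every $\rho$ and all sufficiently small $\eps$. If $\rho$ is the indicator of $\{1,2,4,\dots,n/2\}$, then $S\ge\frac18n\log n$ for every $\eps<1$.
\end{theorem}
\begin{proof}
By the Borsuk--Ulam theorem, at least $r_j(\rho,\eps)$ numbers pass from the first half of each dyadic interval of length $2^{j+1}$ to its second half. Each use of an operand is counted for at most one interval.
\end{proof}

Theorems~\ref{thm:forward} and~\ref{thm:inverse} together show that, for almost every filter, the least size that attains every positive accuracy is $\Theta(n\log n)$. Nonlinear activations do not lower it.

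\section{Related works}
The dyadic scheme behind the $O(n\log^2n)$ algorithms \cite{futurefill,flash} goes back to Fischer and Stockmeyer \cite{fs}. Van der Hoeven \cite{vdh07,vdh14} divides the lags into groups of scales, transforms zero-padded blocks, and recurses on the channels. Our recursions follow this plan. In his version $K$ levels multiply the data by $2^K$. Even with the $K=O(\log\log\log n)$ levels that Lemma~\ref{lem:dft} permits, that factor is a power of $\log\log n$. Our contribution is to replace it by a constant in Theorem~\ref{thm:forward}, and by $O(K^3)$ in Theorem~\ref{thm:exact}. Distillation into a small recurrent model \cite{laughing} is another route to fast generation, but it needs a filter of low approximate Hankel rank.

Computing a bilinear map as a limit of cheaper ones is the idea of border rank \cite{bini}. Weighting by fractional powers before a DFT appears in \cite{cf}. The deformation in Theorem~\ref{thm:exact} is an instance of the homotopy method of Bostan, Chowdhury, van der Hoeven and Schost \cite{homotopy} for offline multiplication. What we add are forms of these ideas that respect the order of time, namely Proposition~\ref{prop:digit} and the nesting property in Proposition~\ref{prop:nested}.

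Theorem~\ref{thm:inverse} adapts the information transfer method \cite{pfm,pd}. Clifford and Jalsenius \cite{cj} used that method, and the filter supported on powers of two, to prove a cell-probe lower bound for online convolution. We replace entropy by the antipodal argument from the theory of nonlinear widths \cite{dhm}. Models that operate on the bits of bounded integers pose a different question, which we do not treat.

\section{Conclusion}
Generation from a long convolution to arbitrary accuracy costs $\Theta(\log n)$ arithmetic operations per token on average. Exact generation costs at most a factor $O((\log\log\log n)^3)$ more, and we do not know whether this factor can be removed. These results concern operation counts. The constant in Lemma~\ref{lem:dft} is very large, and the coefficients in Theorem~\ref{thm:forward} grow without bound as $\eps\to0$, so we make no claim about practical speed or numerical stability.

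\renewcommand*{\proofname}{Proof}
\appendix
\section{Appendix}

\subsection{Splitting off one digit}
Let $R_Q=\C[\gamma]/(\gamma^Q)$. An element is stored as $Q$ coefficients, and a product costs $O(Q^2)$ operations. An \emph{online product over $R_Q$ with horizon $N$} is the map \eqref{eq:target} for sequences of length $N$ with values in $R_Q$. It reads and writes one ring element per step.

Say that a bilinear map has \emph{limit size} at most $S$ if it is a coefficientwise limit of bilinear maps computed by arithmetic online programs of size at most $S$. The maps of limit size at most $S$ form a closed set. Our programs apply linear maps to $\rho$ and to $x$, pass the results to bilinear subroutines, and combine the answers linearly. The resulting map depends continuously on the subroutines, so each subroutine may be charged its limit size.

\begin{proposition}\label{prop:digit}
Let $Q=2Q'-1$, and let $B,M,N$ be powers of two with $B<N$. Consider the online product over $R_Q$ with horizon $N$, for filters supported on $[B,BM)$. It is a limit of bilinear maps that are computed online using
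\begin{enumerate}
\item $2B$ online products over $R_{Q'}$, each with horizon $N/B$ and filter supported on $[0,M)$, and
\item $O\big(NQ^3+NQ(\log B)^\beta\big)$ further operations.
\end{enumerate}
\end{proposition}

\begin{proof}
Regard the entries as polynomials in $\gamma$ of degree less than $Q$. With $w=z^B$, write $x=\sum_{a<B}z^ax_a(w)$, and similarly for $\rho$ and $y$. All polynomials in $w$ are taken modulo $w^{N/B}$, and $i,j,a$ range over $[0,B)$. Put
\[
 U_a=\sum_{i+j=a}\rho_ix_j,\qquad W_a=\sum_{i+j=a+B}\rho_ix_j .
\]
Then $y_a=U_a+wW_a$ modulo $\gamma^Q$.

\emph{Perturbing the carry.} Fix $\mu>0$. For real $\alpha$, let
\[
 f_\alpha=\sum_{q=0}^{Q}\binom{\alpha}{q}(\gamma w/\mu)^q .
\]
Modulo $\gamma^{Q+1}$ we have $f_\alpha f_{\alpha'}\equiv f_{\alpha+\alpha'}$. Also $f_0=1$ and $\mu f_1=\mu+\gamma w$. Define the polynomial
\[
 P_a=f_{-a/B}\Big(\gamma\sum_{i+j=a}f_{i/B}f_{j/B}\,\rho_ix_j
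 +\mu\sum_{i+j=a+B}f_{i/B}f_{j/B}\,\rho_ix_j\Big).
\]
It satisfies
\begin{equation}\label{eq:guard}
 P_a\equiv\gamma(U_a+wW_a)+\mu W_a\pmod{\gamma^{Q+1}}.
\end{equation}

\emph{Perturbing the ring.} Fix $\eta>0$. The algorithm computes the remainder of $P_a$ modulo $(\gamma^2-\eta^2)^{Q'}$, and outputs its coefficients of $\gamma^1,\dots,\gamma^Q$ as the $Q$ coefficients of $y_a$. The modulus is monic of degree $Q+1$, so the remainder is a polynomial in $\eta$. As $\eta\to0$ it tends to the remainder modulo $\gamma^{Q+1}$. Since $W_a$ does not depend on $\mu$, equation \eqref{eq:guard} shows that letting first $\eta\to0$ and then $\mu\to0$ gives the required product.

\emph{Computing the remainder.} By the Chinese remainder theorem,
\[
 \C[\gamma]/\big((\gamma^2-\eta^2)^{Q'}\big)\cong R_{Q'}\times R_{Q'},
\]
and conversion in either direction costs $O(Q^2)$ per element. In each factor, $\gamma$ is $\pm\eta$ plus a nilpotent. Hence $\gamma$ is a unit, and the binomial series gives a unit $\lambda$ with $\lambda^B=\mu/\gamma$. In that factor,
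\begin{equation}\label{eq:cyclic}
 P_a=\gamma\lambda^{-a}f_{-a/B}
 \sum_{i+j\equiv a\ (\mathrm{mod}\ B)}
 \big(\lambda^if_{i/B}\,\rho_i\big)\big(\lambda^jf_{j/B}\,x_j\big).
\end{equation}
The sum is a cyclic convolution of length $B$. A DFT in the digit turns it into $B$ products of polynomials in $w$ over $R_{Q'}$. The two factors give $2B$ such channels.

Each weight in \eqref{eq:cyclic} is a causal filter in $w$ with $Q+1$ taps, which are constants of the program. Applying all weights costs $O(NQ^3)$. For each of the $N/B$ powers of $w$ there are $O(Q)$ scalar DFTs of length $B$, at total cost $O(NQ(\log B)^\beta)$. These counts include the work on $\rho$.

Each $\rho_i$ is supported on $[1,M)$, so each channel filter is supported on $[1,M+Q)$. Divide it by $w$. Pass its first $M$ taps to an online subroutine, and apply the fewer than $Q$ remaining taps directly, at total cost $O(NQ^3)$. Because of the factor $w$, the coefficient of $w^m$ in $P_a$ needs only the channel inputs of index less than $m$. These depend only on $x(t)$ for $t<Bm$. Thus the outputs at times $Bm,\dots,Bm+B-1$ are ready when they are due. \qed
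\end{proof}

\begin{proof}[\textbf{Theorem~\ref{thm:forward}}]
Set $Q_k=2^k+1$, so that $Q_k=2Q_{k-1}-1$. Consider the online product over $R_{Q_k}$ with horizon $N$ and filters supported on $[0,2^{8^k})$. Let $\tau_k$ be the supremum, over powers of two $N$, of its limit size divided by $N$. Clearly $\tau_0=O(1)$.

For $k\ge1$, put $M=2^{8^{k-1}}$. Apply lag zero directly, and divide the other lags into the eight intervals $[M^i,M^{i+1})$ with $0\le i<8$. Intervals with $M^i\ge N$ contribute nothing. To each remaining interval, apply Proposition~\ref{prop:digit} with $B=M^i$. Its subroutines have total limit size at most $2B(N/B)\tau_{k-1}$. Hence
\[
 \tau_k\le16\tau_{k-1}+O\big(8^k+2^k8^{\beta k}\big),
\]
and therefore
\begin{equation}\label{eq:sum}
 \frac{\tau_k}{16^k}\le\tau_0+O\Big(\sum_{i=1}^k\big(2^{-i}+8^{-(1-\beta)i}\big)\Big)=O(1).
\end{equation}

We return to scalar sequences. Let $k\ge1$ be least with $8^k\ge L$, and put $D=2^{k-1}\le L^{1/3}$. Define
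\[
 X_m=\sum_{a<D}x(Dm+a)\gamma^a,\quad
 Z_m=\sum_{a<D}\rho(Dm+a)\gamma^a,\quad
 Y_m=\sum_{i=1}^{m}Z_iX_{m-i}.
\]
The degree of $Y_m$ is at most $2D-2<Q_k$, so nothing is lost by computing it in $R_{Q_k}$. It is output number $m-1$ of an online product with horizon $n/D$ and filter $(Z_{i+1})_{i\ge0}$. With $Y_{-1}=Y_0=0$ and $x(t)=0$ for $t<0$, we have, for $0\le a<D$,
\[
 y(Dm+a)=[\gamma^a]Y_m+[\gamma^{a+D}]Y_{m-1}+\sum_{s<D}\rho(s)x(Dm+a-s).
\]
The limit size of \eqref{eq:target} is thus at most $(n/D)\tau_k+O(nD)=O(n8^k)=O(nL)$. In finite dimension, coefficientwise convergence of bilinear maps is convergence in norm, which proves the theorem. If $\beta=1$, the sum in \eqref{eq:sum} is $O(k)$ and the size is $O(n\log n\log\log n)$. \qed
\end{proof}

\subsection{Nested transforms and exact generation}
Suppose that each scale $1\le j<L$ has a parent $0\le p(j)<j$, and that every scale reaches $0$ in at most $K$ steps. We choose $p$ at the end. The chain of ancestors $0=j_0<\dots<j_r=j$ defines radices $B_i=2^{j_i-j_{i-1}}$, and hence a tensorization \eqref{eq:tensor} of sequences of length $2^j$.

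Let $\mathcal S=\C[\delta,u]/(\delta,u)^{K+1}$ and $\bar{\mathcal S}=\mathcal S/(u^2)$. Their dimensions are $O(K^2)$ and $O(K)$. Let $\zeta_i$ be a primitive $B_i$-th root of unity. For a channel $c=(c_1,\dots,c_r)$ with $0\le c_i<B_i$, define elements of $\mathcal S$ by
\[
 \xi_r=\zeta_r^{c_r}(1+u)^{1/B_r},\qquad
 \xi_i=\zeta_i^{c_i}\big(1+\delta(\xi_{i+1}-1)\big)^{1/B_i}\quad(i<r).
\]
The binomial series are finite because $\delta$ and $u$ are nilpotent. Define
\[
 V_j:\C^{2^j}\to\mathcal S^{2^j},\qquad (V_jf)_c=T(f)(\xi_1,\dots,\xi_r).
\]
In particular, $V_0$ is the inclusion of the constants. We regard these maps as complex matrices in the monomial bases.

We use the transposition principle \cite[Ch.~13]{bcs}: if a map $\C^a\to\C^b$ is computed by $s$ linear operations, then its transpose is computed by $O(s+a+b)$.

\begin{proposition}\label{prop:nested}
The following hold.
\begin{enumerate}
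\item $H_j=V_j^\top D_jV_j$ for a matrix $D_j$ that can be applied with $O(2^jK^2)$ operations. Its entries are computed from $\rho$ with $O(2^jK(K^2+j))$ operations.
\item For $j\ge1$, we have $V_j=G_j(I_{B_r}\otimes V_{p(j)})$, where $G_j$ and $G_j^\top$ can be applied with $O\big(2^j(K^3+K^2(j-p(j))^\beta)\big)$ operations.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part 1.} The case $j=0$ is immediate. Otherwise put $u_i=\delta(b_{i+1}-1)$ for $i<r$, and $u_r=u$. Define
\[
 A_{r+1}=\bar{\mathcal S},\qquad A_i=A_{i+1}[b_i]/(b_i^{B_i}-1-u_i).
\]
The digit monomials form a basis of $A_1$ over $\bar{\mathcal S}$. The element $\lambda_i=(1+u_i)^{1/B_i}$ is a unit of $A_{i+1}$. Evaluating $b_i$ at the points $\zeta_i^{c_i}\lambda_i$ amounts to multiplying the coefficient of $b_i^a$ by $\lambda_i^a$ and applying a DFT. It is therefore an algebra isomorphism $A_i\to A_{i+1}^{B_i}$. Composing these gives an isomorphism $A_1\to\bar{\mathcal S}^{2^j}$, which sends $T(f)$ to $V_jf$ modulo $u^2$.

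Let $f,g$ have length $2^j$. Reduce $T(f)T(g)$ over the untruncated ring $\C[\delta,u]$, using the rules $b_i^{B_i}=1+u_i$ in the order $i=1,\dots,r$. When $b_i$ is reached, its exponent is at most $2B_i-1$, including an incoming carry. So each monomial needs the rule at most once. The reduced product has degree at most $r-1\le K-1$ in $\delta$ and at most one in $u$. It is thus unaffected by truncation, and can be read from the product in $A_1$.

The substitution
\[
 \delta=1,\qquad b_i=z^{2^{j_{i-1}}},\qquad u=z^{2^j}-1
\]
satisfies all the carry rules, so it sends the reduced product to $fg$. Consequently there is a complex linear map $J$, consisting of the inverse isomorphism followed by this substitution on basis monomials, such that
\[
 fg=J\Big(\big((V_jf)_c(V_jg)_c \bmod u^2\big)_c\Big).
\]
Now $g^\top H_jf=\sum_s\rho(1+s)[z^s](fg)$. Applying $J^\top$ to these entries of $\rho$ gives linear functionals $\kappa_c$ on $\bar{\mathcal S}$ with
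\[
 g^\top H_jf=\sum_c\kappa_c\big((V_jf)_c(V_jg)_c\big).
\]
This is the required factorization. The matrix $D_j$ has one block per channel, with $O(K^2)$ nonzero entries, each a value of $\kappa_c$ at a monomial.

It remains to bound the cost of $J$. Multiplication by $b_i$ in $A_i$ is a shift together with one multiplication by $1+u_i$ in $A_{i+1}$, whose dimension is at most half as large. By induction it costs $O(\dim_\C A_i)$. Each $\lambda_i^{-a}$ is a polynomial of degree at most $K$ in $u_i$. By Horner's rule and the ordinary FFT, inverting level $i$ costs $O(2^jK(K+\log B_i))$. Summing over $i$ and transposing gives the stated bound.

\emph{Part 2.} Write $B=B_r$, and cut $f$ into consecutive blocks $f_0,\dots,f_{B-1}$ of length $2^{p(j)}$. Fix $(c_1,\dots,c_{r-1})$, and let $E_m(\delta,u)$ be that channel of $V_{p(j)}f_m$. The substitution $u\mapsto\delta(\xi_r-1)$ preserves the ideal $(\delta,u)$, so it defines an endomorphism of $\mathcal S$. It sends the evaluation points of the parent to $\xi_1,\dots,\xi_{r-1}$. Therefore $(V_jf)_c=F(\xi_r)$, where
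\[
 F(b)=\sum_{m<B}b^mE_m\big(\delta,\delta(b-1)\big)=\sum_{m<B+K}F_m(\delta)\,b^m .
\]
Each of the $O(BK^2)$ given coefficients contributes to at most $K+1$ terms, so the $F_m$ cost $O(BK^3)$ operations. Finally,
\[
 F(\xi_r)=\sum_{m<B+K}\zeta_r^{c_rm}F_m(\delta)(1+u)^{m/B}.
\]
Forming the products $F_m(\delta)(1+u)^{m/B}$ and adding those with equal $m$ modulo $B$ costs $O((B+K)K^2)$. Then $O(K^2)$ DFTs of length $B$ give the values for all $c_r$. There are $2^j/B$ parent channels, which proves the bound for $G_j$. The bound for $G_j^\top$ follows by transposition. \qed
\end{proof}

\begin{proof}[\textbf{Theorem~\ref{thm:exact}}]
Call $[m2^j,(m+1)2^j)$ a block of scale $j$. Each pair of times $t'<t$ lies in opposite halves of exactly one block. So $y$ is the sum of $\rho(0)x$ and of the terms obtained by applying $H_j$ to the reversed first half of a block of scale $j+1$, and placing the result on its second half.

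Give each block of scale $j<L$ an accumulator in the domain of $V_j^\top$, initially zero. At the start of step $t\ge1$, do the following.
\begin{enumerate}
\item For each $j$ with $2^j\mid t$, in increasing order, compute $V_j$ of the reversed input block $[t-2^j,t)$. For $j\ge1$, do so by applying $G_j$ to the stored transforms of its sub-blocks of scale $p(j)$, listed in reverse order.
\item For the largest such $j$, apply $D_j$ to this transform and add the result to the accumulator of $[t,t+2^j)$.
\item For each $j\ge1$ with $2^j\mid t$, in decreasing order, apply $G_j^\top$ to the accumulator of $[t,t+2^j)$. Add the parts of the result to the accumulators of its sub-blocks of scale $p(j)$.
\end{enumerate}
In every step, output $\rho(0)x(t)$ plus $V_0^\top$ applied to the accumulator of $\{t\}$.

An accumulator is complete when it is used, because every block that feeds it is larger and starts no later. Proposition~\ref{prop:nested} then shows that the output is $y(t)$. Including the preparation of the $D_j$, the size is
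\begin{equation}\label{eq:exactcost}
 O\Big(nLK^3+nK^2\sum_{j=1}^{L-1}(j-p(j))^\beta\Big).
\end{equation}

We now choose the parents. Put $e_0=0$, $e_{i+1}=\lfloor e_i/\beta\rfloor+1$ and $s_i=2^{e_i}$. Let $K$ be least with $s_K\ge L$. Since $e_{i+1}>e_i/\beta$, we have $K=O(\log\log L)$. For $1\le j<L$, let $i$ be largest with $s_i\mid j$, and let $p(j)$ be the largest multiple of $s_{i+1}$ below $j$. The index $i$ increases along each chain until $0$ is reached, so chains have at most $K$ steps.

At most $L/s_i$ scales have a given index $i$, and each has $(j-p(j))^\beta\le s_{i+1}^\beta\le2s_i$. The sum in \eqref{eq:exactcost} is therefore at most $2LK$, and the size is $O(nLK^3)$. If $\beta=1$, the same argument applies with $K=\lceil\log L\rceil$. \qed
\end{proof}

\begin{proof}[\textbf{Corollary~\ref{cor:data}}]
We use the standard doubling argument. Compute $y(0)$ directly. For $2^a\le t<2^{a+1}$, we have
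\[
 y(t)=[z^t]\big(\rho_{<2^a}\,x\big)+[z^t]\big(x_{<2^a}\,\rho_{\ge2^a}\big),
\]
where subscripts restrict the support. The first factor of each product is known at time $2^a$. At that time, start two programs of horizon $2^{a+1}$ with these factors as filters, and run their first $2^a$ steps at once. The sizes form a geometric sum. For Theorem~\ref{thm:forward}, use accuracy $\eps/(2L)$ in each program. \qed
\end{proof}

\subsection{The inverse result}
\begin{proof}[\textbf{Theorem~\ref{thm:inverse}}]
Assign time $t$ to $x(t)$ and to all results of step $t$. Let $I,I'$ be the two halves of a block of scale $j+1$. Let $q$ be the number of values with time in $I$ that are used as operands during $I'$. Set all inputs outside $I$ to zero. Values from before $I$ are then fixed, so the outputs on $I'$ are determined by these $q$ values. The $q$ values are continuous functions of the inputs on $I$.

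Suppose $q<r_j(\rho,\eps)$. Let the reversed input on $I$ range over the unit sphere in the span of the top $r_j(\rho,\eps)$ right singular vectors of $H_j$. By the Borsuk--Ulam theorem, some pair $v,-v$ gives the same $q$ values, and hence the same outputs on $I'$. The correct outputs are $H_jv$ and $-H_jv$. One of the two errors is thus at least $\norm{H_jv}>\eps$, a contradiction.

Each use of an operand is counted for at most one block, and there are at most $2S$ uses. Hence
\[
 2S\ge\sum_{j=0}^{L-1}\frac{n}{2^{j+1}}\,r_j(\rho,\eps)=\frac n2\,C(\rho,\eps).
\]

Each $\det H_j$ is a nonzero polynomial in $\rho$, since $H_j$ can be the reversal matrix. So $C(\rho,\eps)=L$ for almost every $\rho$ and all small $\eps$. For the indicator of the powers of two, $H_0=(1)$. For $j\ge1$, the rows $a<2^{j-1}$ and columns $a'\ge2^{j-1}$ of $H_j$ form a permutation matrix. Thus $r_j(\rho,\eps)\ge2^{j-1}$ when $\eps<1$, and $C(\rho,\eps)\ge L/2$. \qed
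\end{proof}

\subsection{The Fourier transform}\label{app:dft}
We prove Lemma~\ref{lem:dft}. The result and its mechanism are due to \cite{openai}, and we claim no novelty in this subsection. Notation here is local. Permuting coordinates is free in a program. Let
\[
 C=\frac12\begin{pmatrix}1+\mathrm i&1-\mathrm i\\1-\mathrm i&1+\mathrm i\end{pmatrix},
\]
and let $2^kc(k)$ be the least number of linear operations that compute $C^{\otimes k}$.

\begin{proposition}\label{prop:power}
There is $0<\theta<1$ such that $c(k)=O(k^\theta)$.
\end{proposition}

\begin{proof}
Let $h=16$ and $m=h^2$. For $v\in\F_2^m$, let $S_v$ be translation by $v$ on functions $\F_2^m\to\C$, and put $C_v=\frac{1+\mathrm i}2I+\frac{1-\mathrm i}2S_v$. These operators commute, and $C_v^2=S_v$. The operator $C_v$ multiplies the character indexed by $\xi$ by $1$ if $\xi\cdot v=0$, and by $\mathrm i$ otherwise.

Suppose that $U\subseteq\F_2^m$ has an orthonormal basis $v_1,\dots,v_d$ for the dot product, and let $P_U$ be the orthogonal projection onto $U$. Let $\Phi_U$ multiply the character $\xi$ by $\mathrm i^{\wt(P_U\xi)}$, where $\wt$ is Hamming weight. Weight is additive modulo four on orthogonal vectors, and each $\wt(v_l)$ is odd. Hence, for every such basis,
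\[
 \Phi_U=\prod_{l=1}^dC_{v_l}^{\wt(v_l)}=\prod_{l=1}^dC_{v_l}^{\pm1}.
\]
In particular, $\Phi_{U\oplus U'}=\Phi_U\Phi_{U'}$ for orthogonal subspaces of this kind.

Fix $q\ge1$, and from now on replace every operator by its $q$-th tensor power. For $v\ne0$, the operator $C_v^{\pm1}$ is a direct sum of copies of $C^{\otimes q}$ up to permutations. Call one application of it a \emph{unit}. A unit costs at most $2^{mq}c(q)$, and $\Phi_U^{\pm1}$ takes $\dim U$ units. A product of factors $C_v^{\pm1}$ over any basis of $\F_2^m$ equals $C^{\otimes mq}$ up to permutations. We will apply such products to a constant number $W$ of arbitrary vectors with fewer than $Wm$ units.

\emph{A shear routine.} Identify $\F_2^h$ with a subspace $F\subseteq\F_2^m$ by a linear map that preserves dot products. Let $a,b$ range over the $\nu=\binom h3=560$ vectors of weight three in $\F_2^h$, also viewed as sets. Put
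\[
 \Phi=\Phi_F,\qquad \phi_a=\Phi_{\langle a\rangle},\qquad \psi_a=\Phi\phi_a^{-1}.
\]
A nondegenerate symmetric form over $\F_2$ that has a vector of norm one has an orthonormal basis \cite{albert}. This applies to the orthogonal complement in $F$ of $a$, or of an orthogonal pair $a,b$, because it contains a coordinate vector of $\F_2^h$. Thus $\psi_a$ takes $h-1$ units, and $\psi_a\phi_b^{-1}$ takes $h-2$ units when $a\perp b$.

The routine receives arbitrary vectors $x_a,y_a$, and an arbitrary auxiliary vector $p_{ab}$ for each ordered pair $a\perp b$. It returns
\begin{equation}\label{eq:shear}
 \psi_ax_a,\qquad \psi_a(y_a+\phi_a^{-1}x_a),\qquad \Phi p_{ab}.
\end{equation}
Write $x'_a=\phi_a^{-1}x_a$, which is not computed, and set
\[
 M_{ab}=\frac{|a\cap b|-1}2=\frac12\sum_{l\in b}\Big(\mathbf 1_{l\in a}-\frac13\Big).
\]
Then $M_{aa}=1$, and $M_{ab}=0$ when $b\ne a$ is not orthogonal to $a$. Proceed as follows.
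\begin{enumerate}
\item Compute each $\psi_ax_a=\Phi x'_a$, with $h-1$ units.
\item For each of the $h$ coordinates $l$, compute $\sum_{b\ni l}x'_b=\Phi^{-1}\sum_{b\ni l}\psi_bx_b$. This takes $h^2$ units in all. Linear combinations now give every $\sum_bM_{ab}x'_b$.
\item For each $a\perp b$, compute
\[
 r_{ab}=\psi_a\phi_b^{-1}(\phi_bp_{ab}+x_b)=\psi_a(p_{ab}+x'_b),
\]
and then $\phi_ar_{ab}-\psi_bx_b=\Phi p_{ab}$. This takes $1+(h-2)+1=h$ units.
\item For each $a$, with $h-1$ units, compute
\[
 \psi_a\Big(y_a+\sum_bM_{ab}x'_b+\sum_{b\perp a}M_{ab}p_{ab}\Big)
 -\sum_{b\perp a}M_{ab}r_{ab}=\psi_a(y_a+x'_a).
\]
\end{enumerate}
This produces \eqref{eq:shear}.

\emph{Saving a unit.} Identify $\F_2^m$ with $\F_2^h\otimes\F_2^h$. For each of the $\nu^2$ pairs $(a,b)$, take two arbitrary vectors $x,y$, and put
\[
 \phi=\Phi_{\langle a\otimes b\rangle},\qquad
 \psi=\Phi_{a^\perp\otimes b},\qquad
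 \psi'=\Phi_{a\otimes b^\perp}.
\]
The three subspaces are mutually orthogonal, with total dimension $2h-1$. For each $b$, run the routine with $F=\F_2^h\otimes b$. Each pair becomes $(\psi x,\psi y')$, where $y'=y+\phi^{-1}x$.

Next, for each $a$, run the routine with $F=a\otimes\F_2^h$ on the pairs $(-\phi^2\psi y',\psi x)$. Since $\phi^2$ is a permutation, applying and undoing $-\phi^2$ takes no units. We obtain
\[
 \psi\psi'y'\qquad\text{and}\qquad\psi\psi'(x-\phi y')=-\psi\psi'\phi\,y .
\]
With one more unit, add $\phi^{-1}$ times the second vector to the first. This gives $\psi\psi'\phi^{-1}x$. Up to sign, each of $x,y$ has now received $2h-1$ factors $C_v^{\pm1}$ with linearly independent $v$.

Use fresh auxiliary vectors in each of the $2\nu$ runs, and let $W$ be the total number of vectors. For every vector, complete its factors to a basis of $\F_2^m$ by further units. Each auxiliary vector has taken $m$ units in all, and each pair has taken
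\[
 4(h-1)+1+2(m-2h+1)=2m-1 .
\]
Adding step 2 of each run, the total is $Wm-\nu^2+2\nu h^2$ units. This is at most $Wm-1$, because $\nu=560>512=2h^2$. All other work costs $O(2^{mq})$.

\emph{The recurrence.} Fix $r_0$ with $2^{r_0}\ge W$. For large $k$, write $k=mq+r$ with $r_0\le r<r_0+m$. Apply $r$ factors of $C^{\otimes k}$ directly. It remains to apply $C^{\otimes mq}$ to $2^r$ vectors. Treat $W$ of them as above, and each of the others with $m$ units. Then
\[
 c(k)\le(m-2^{-r_0-m})\,c(q)+O(1),\qquad q\le k/m .
\]
The claim follows with $\theta=\log_m(m-2^{-r_0-m})$. \qed
\end{proof}

\begin{proof}[\textbf{Lemma~\ref{lem:dft}}]
A \emph{layer} is a matrix $M(C\oplus\dots\oplus C\oplus I)M'$, where $M$ and $M'$ are monomial matrices, that is, permutations times invertible diagonal matrices. We allow zero copies of $C$. Up to monomial matrices, a tensor product of $d$ layers is a direct sum of matrices $C^{\otimes k}$ with $k\le d$. By Proposition~\ref{prop:power}, it costs $O(d^\theta)$ per coordinate.

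The matrix $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ differs from $C$ by diagonal factors, so each stage of the radix-two FFT is a layer. Moreover,
\[
 H\operatorname{diag}(1,3)\,H\operatorname{diag}(2,1)\,H=\begin{pmatrix}6&10\\0&-8\end{pmatrix}.
\]
After diagonal scaling, three layers can therefore add a multiple of one coordinate to another, simultaneously on any disjoint pairs.

Let $F_p$ be the DFT of length $p$. We claim that $I_6\otimes F_p$ is a product of $O(\log p)$ layers. Bluestein's identity $2jk=j^2+k^2-(j-k)^2$ gives $F_p=PZE$. Here $E$ scales and pads with zeros, $P$ restricts and scales, and $Z$ is a circulant whose size is the power of two in $[2p,4p)$. At least one cyclic diagonal of $Z$ is unconstrained, and a generic choice of it makes $Z$ invertible. By the FFT, $Z^{\pm1}$ is a product of $O(\log p)$ layers.

Let $x,y$ be two of the six vectors, and take a work vector $w$ from the coordinates of the other four. The updates
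\begin{gather*}
 w\gets w+Ex,\quad w\gets Zw,\quad y\gets y+Pw,\quad w\gets Z^{-1}w,\\
 w\gets w-Ex,\quad w\gets Zw,\quad y\gets y-Pw,\quad w\gets Z^{-1}w
\end{gather*}
add $F_px$ to $y$ and restore $w$. The same method subtracts $F_p^{-1}y$ from $x$. Performing the first shear, the second, and the first again sends $(x,y)$ to $(-F_p^{-1}y,F_px)$. Since $F_p^{-1}$ is a monomial matrix times $F_p$, doing this for three pairs proves the claim.

Now let $s$ be large and $d=\lfloor\sqrt s\rfloor-2$. By the prime number theorem, there are distinct primes $p_1,\dots,p_d$ in $(2^d,2^{d+1})$. Let $N$ be their product. Then $N>2^{d^2}$ and $6^dN\le2^{d^2+4d}\le2^s$. By the Chinese remainder theorem, $F_N$ is $\bigotimes_iF_{p_i}$ up to permutations. Pad the factorizations of the matrices $I_6\otimes F_{p_i}$ to a common length $O(d)$, and take tensor products layer by layer. This computes $6^d$ copies of $F_N$ at cost $O(d^{1+\theta})$ per coordinate.

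To multiply two polynomials of length at most $2^{s+1}$, cut them into blocks of length $\lfloor N/2\rfloor$ and pad with zeros. The product is read from a cyclic convolution on $\Z_N\times\Z_{N'}$, where $N'=\Theta(2^s/N)$ is a power of two with $N'\ge6^d$. Transform the first axis in batches of $6^d$, padding the last batch. Transform the second by the ordinary FFT, at cost $O(\log N')=O(s-d^2)=O(d)$ per coordinate. The inverse transforms have the same cost. The product thus takes $O(2^ss^{(1+\theta)/2})$ operations, all linear if one factor is fixed.

Finally, Bluestein's identity reduces the DFT of length $2^s$ to one such product with a fixed factor and two diagonal scalings. The lemma holds with $\beta=(1+\theta)/2$. \qed
\end{proof}

\end{document}
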